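\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\im}{im}
\newcommand{\R}{\mathbb{R}}
\newcommand{\POD}{\mathrm{POD}}
\newcommand{\DEIM}{\mathrm{DEIM}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ddt}{\tfrac{\mathrm{d}}{\mathrm{d}t}}

\title{Passivity enforcement for POD-DEIM-reduced magneto-quasistatic models without loss in the worst-case error bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study reduced models of magneto-quasistatic field-circuit problems whose material law is strongly monotone, Lipschitz continuous, and nonlinear only in the conductor. Proper orthogonal decomposition (POD) keeps such models passive, but this guarantee is lost under the discrete empirical interpolation method (DEIM). The known remedy, a perturbation of the output, needs a bound on the DEIM error in advance, gives only input-output passivity, and doubles the bound on the output error. We instead clip the DEIM nonlinearity at a level set by one additional scalar state. For every choice of interpolation points, the resulting model has an explicit storage function and is exponentially input-to-state stable. It requires no error bound and no further evaluations of the material law, and it coincides with the POD-DEIM model as long as the relative DEIM residual is at most $1/4$. Its distance to the POD model, in terms of the residual along its trajectory, obeys the same time-uniform worst-case bound as the unmodified POD-DEIM model, with the same constant. Passivity and the pointwise error bound carry over to the implicit Euler method for every step size. For methods that know the nonlinearity only through its approximation, we prove in an abstract class of gradient systems that the bound is optimal and that the additional state cannot be omitted.
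\end{abstract}

\section{Introduction}

Transformers, inductors and electrical machines work at frequencies at which their fields are well described by the magneto-quasistatic (MQS) equations. If the iron saturates and the windings are attached to a circuit, one obtains a quasilinear control system that maps voltages to currents. This system is well posed and passive \cite{ChiRS23,ReiS23}. A reduced model that replaces it in a network simulation should be passive too, since otherwise it may feed spurious energy into the circuit.

A standard way to reduce the finite element model is proper orthogonal decomposition (POD), followed by the discrete empirical interpolation method (DEIM) for the nonlinearity \cite{ChaS10,KerBS17}. Kerler-Back, Reis and Stykel \cite{KRS24} proved that the POD model is passive. Their argument does not extend to the POD-DEIM model, because the interpolated nonlinearity need not be a gradient. They therefore add the term $\|C\|\theta(t)u(t)/\|u(t)\|$ to the output, where $u$ is the input, $C$ is the output matrix, and $\theta$ bounds the state error caused by DEIM. The perturbed model is input-output passive, and its output is within $2\|C\|\theta(t)$ of the POD output. The bound $\theta$ must be known beforehand and must hold for every input that may occur. No storage function is obtained, a possible instability of the state equation remains, and the perturbation is applied even when it is not needed.

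Other approaches replace DEIM by an approximation that has gradient structure from the outset. They include the structure-preserving variants of DEIM in \cite{CBG16,PagV23,BenP26} and energy-conserving sampling and weighting \cite{FCA15}, which was applied to eddy current problems in \cite{MaiR22}. Their accuracy is that of the new approximation, and they do not repair a given POD-DEIM model. For standard DEIM applied to a gradient flow, conditional energy stability was shown in \cite{UzuK16}.

Our first contribution is a modification that makes every POD-DEIM model of \cite{KRS24} passive and exponentially input-to-state stable, under the material assumptions made there (Theorem~\ref{th:pass}). It adds one scalar state and uses no information on the DEIM error. Our second contribution is the estimate
\[
\|x(t)-x_{\POD}(t)\|^2\le \frac{1-e^{-\lambda t}}{\lambda}\int_0^t e^{-\lambda(t-s)}\rho(x(s))^2\dd s
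\]
for the state $x$ of the modified model (Theorem~\ref{th:error}). Here $\rho$ is the norm of the DEIM residual, $\lambda>0$ is a computable decay rate, and the coordinates are such that the reduced mass matrix is the identity. If $\rho\le\Delta$ along the trajectory, the state error is at most $\theta(t)=\Delta(1-e^{-\lambda t})/\lambda$, which is also the worst-case error without any enforcement. The output bound thus drops from $2\|C\|\theta(t)$ to $\|C\|\theta(t)$, although the model does not know $\Delta$. The modification stays inactive while the relative residual is at most $1/4$ (Theorem~\ref{th:inactive}). Finally, we consider all methods that access the nonlinearity only through its approximation, in an abstract class of systems containing the reduced MQS models. No such method has a smaller worst-case error. Moreover, without an additional state, no such method can always be passive and also be exact wherever the approximation is exact (Theorems~\ref{th:sharp} and~\ref{th:static}).

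The idea of keeping an energy account and throttling a force when the account runs low comes from time-domain passivity control and energy tanks in robotics \cite{HanR02,DuiS04}. We keep the account nonnegative in the manner of control barrier functions; see \cite{AXGT17} and, for passivity, \cite{NotC21}. Scaling a nonlinearity by means of an energy variable is also the principle of the scalar auxiliary variable method \cite{SXY18}, and related reformulations have been used for reduced models \cite{ZhaZ23} and port-Hamiltonian descriptor systems \cite{SBS26}. What is new here, as far as we know, is the particular account and clipping level, together with the proof that they cost nothing in the worst-case error.

Section~\ref{sec:model} recalls the MQS model. In Section~\ref{sec:rom}, we bring the reduced models into a normal form. Section~\ref{sec:enforce} introduces and analyzes the enforcement method, Section~\ref{sec:opt} contains the lower bounds, and Section~\ref{sec:concl} concludes.

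\medskip\noindent
\textbf{Notations.} We write $\|\cdot\|$ for the Euclidean and the spectral norm. For $\beta\ge0$, the map $\sat_\beta$ is the projection onto the closed ball of radius $\beta$ about the origin. Thus $\sat_\beta(v)=v$ if $\|v\|\le\beta$, and $\sat_\beta(v)=\beta v/\|v\|$ otherwise. It is Lipschitz continuous with constant one in $v$ and in $\beta$. Inputs belong to $L^2([0,T];\R^m)$ with arbitrary $T>0$. Solutions of ordinary differential equations are absolutely continuous, and relations involving their derivatives hold almost everywhere.

\section{Model problem}\label{sec:model}

On a bounded domain $\varOmega\subset\R^3$, the magnetic vector potential $\bm A$ and the currents $y$ in $m$ windings driven by the voltages $u$ satisfy
\begin{equation}\label{eq:MQS}
\tfrac{\partial}{\partial t}(\sigma\bm A)+\nabla\times\bigl(\nu(\cdot,\|\nabla\times\bm A\|)\nabla\times\bm A\bigr)=\chi y,\qquad
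\ddt\int_\varOmega\chi^T\bm A\dd\xi+Ry=u,
\end{equation}
with vanishing tangential trace of $\bm A$. We work in the setting of \cite[Assumption~1]{KRS24}, of which the following parts are used below. The 2D problem is included, with the gradient in place of the curl.

\begin{assumption}\label{ass:mat}\
\begin{enumerate}[a)]
\item The domain consists of a conductor $\varOmega_C$, where $\sigma=\sigma_C>0$, and an insulator $\varOmega_I$, where $\sigma=0$.
\item The reluctivity equals a constant $\nu_I>0$ on $\varOmega_I$ and $\nu_C(\zeta)$ on $\varOmega_C$. All difference quotients of $\zeta\mapsto\nu_C(\zeta)\zeta$ lie in an interval $[m_C,L_C]$ with $m_C>0$.
\item The matrix $R$ is symmetric positive definite, and the columns of the winding function $\chi$ are curls of fields in $H^1(\varOmega;\R^3)$.
\end{enumerate}
\end{assumption}

\subsection{Finite element discretization}

Let $\bm A_a$ be the finite element function with coefficient vector $a$. The Galerkin discretization of \eqref{eq:MQS} reads
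\begin{equation}\label{eq:FEM}
\ddt M_\sigma a=-\mathcal K(a)a+Xy,\qquad \ddt X^Ta+Ry=u,
\end{equation}
where $M_\sigma$ is the conductivity matrix, $X^Ta=\int_\varOmega\chi^T\bm A_a\dd\xi$, and
\[
b^T\mathcal K(a)a=\int_\varOmega\nu(\cdot,\|\nabla\times\bm A_a\|)\,(\nabla\times\bm A_a)\cdot(\nabla\times\bm A_b)\dd\xi .
\]
We split $a=(a_1,a_2)$ so that the basis functions belonging to $a_2$ vanish on $\varOmega_C$ and $M_\sigma=\operatorname{diag}(M_{11},0)$ with $M_{11}$ positive definite. As in \cite{KRS24}, the lower block of $X$ is assumed to have full column rank. Assumption~\ref{ass:mat}~c) and integration by parts show that $X^Ta=0$ whenever $\nabla\times\bm A_a=0$.

\subsection{Passivity}

We use the following standard notions \cite{Will72,KRS24}.

\begin{definition}
A control system with input $u$, state $\mathbf x$ and output $y$ is \emph{passive} if there is a continuous \emph{storage function} $V\ge0$ on its state space such that all solutions satisfy
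\[
V(\mathbf x(t_1))-V(\mathbf x(t_0))\le\int_{t_0}^{t_1}u^Ty\dd t\qquad\text{for } t_0\le t_1 .
\]
It is \emph{io-passive} if $\int_0^tu^Ty\dd s\ge0$ for all $t\geq 0$ and all solutions with $\mathbf x(0)=0$.
\end{definition}

A passive system with $V(0)=0$ is io-passive.

\section{Properties of the reduced models}\label{sec:rom}

\subsection{The POD and POD-DEIM models}

The regularization and reduction in \cite[Sects.~3 and~4]{KRS24} amount to a Galerkin projection $a\approx U\tilde x$ of \eqref{eq:FEM}, where $\tilde x=(\tilde x_1,\tilde x_2)\in\R^r\times\R^m$ and
\begin{equation}\label{eq:U}
U=\begin{bmatrix}U_1&0\\ \ast&\ast\end{bmatrix},\qquad
U^TX=\begin{bmatrix}\ast\\ G\end{bmatrix}.
\end{equation}
Here $U_1$ is the POD basis matrix and $G\in\R^{m\times m}$ is nonsingular; in the notation of \cite{KRS24}, $G=Z_2^TX_2$. The starred blocks will not matter. The POD model is
\begin{equation}\label{eq:PODraw}
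\tilde E\dot{\tilde x}=-U^T\mathcal K(U\tilde x)U\tilde x+\tilde Bu,\qquad y=R^{-1}u-\tilde B^T\dot{\tilde x},
\end{equation}
with $\tilde B=U^TXR^{-1}$ and the positive definite matrix $\tilde E=\operatorname{diag}(U_1^TM_{11}U_1,0)+\tilde BR\tilde B^T$. Its output can be written as $y=\tilde C\tilde x$ with a constant matrix $\tilde C$.

For DEIM, one writes $\mathcal K(a)a=K_la-(f_1(a_1),0)$ with a constant matrix $K_l$ and
\begin{equation}\label{eq:f1}
b_1^Tf_1(a_1)=-\int_{\varOmega_C}\bigl(\nu_C(\|\nabla\times\bm A_a\|)-\nu_*\bigr)(\nabla\times\bm A_a)\cdot(\nabla\times\bm A_b)\dd\xi ,
\end{equation}
where $\nu_*$ is any constant, for instance zero. Then $f_1$ is replaced by $\Pi f_1$ with $\Pi=U_f(P^TU_f)^{-1}P^T$. The matrix $P$ selects the interpolation indices, and the columns of $U_f$ are linear combinations of snapshots of $f_1$. The POD-DEIM model of \cite[Sect.~5]{KRS24} is therefore
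\begin{equation}\label{eq:DEIMraw}
\tilde E\dot{\tilde x}=-U^T\mathcal K(U\tilde x)U\tilde x-\tilde r(\tilde x)+\tilde Bu,\quad y=\tilde C\tilde x,\quad
\tilde r(\tilde x)=\begin{bmatrix}U_1^T(I-\Pi)f_1(U_1\tilde x_1)\\0\end{bmatrix}.
\end{equation}

\subsection{A normal form}

We will transform \eqref{eq:PODraw} and \eqref{eq:DEIMraw} into
\begin{alignat}{2}
\dot x_{\POD}&=-Kx_{\POD}-\nabla\Phi(x_{\POD})+Bu,&\qquad y_{\POD}&=Cx_{\POD},\label{eq:POD}\\
\dot x_{\DEIM}&=-Kx_{\DEIM}-\hat g(x_{\DEIM})+Bu,& y_{\DEIM}&=Cx_{\DEIM},\label{eq:DEIM}
\end{alignat}
with data of the following kind.

\begin{assumption}\label{ass:nf}
There are numbers $\lambda>0$ and $L>0$ such that the following holds.
\begin{enumerate}[a)]
\item The matrix $K\in\R^{n\times n}$ is symmetric with $K\ge\lambda I$. Moreover, $B^TB=R^{-1}$ and $C=B^TK$.
\item The function $\Phi:\R^n\to\R$ is \emph{admissible}, which means that it is convex and differentiable, $\nabla\Phi$ has the Lipschitz constant $L$, $\Phi(0)=0$, $\nabla\Phi(0)=0$, and $B^T\nabla\Phi\equiv0$.
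\item The map $\hat g:\R^n\to\R^n$ is locally Lipschitz continuous, and $B^T\hat g\equiv0$.
\end{enumerate}
\end{assumption}

Nothing is assumed about how well $\hat g$ approximates $\nabla\Phi$. We put
\[
Q(x)=\tfrac12x^TKx,\qquad \mathcal S(x)=Q(x)+\Phi(x),\qquad \rho(x)=\|\hat g(x)-\nabla\Phi(x)\| .
\]

\begin{theorem}\label{th:nf}
In the setting of Section~\ref{sec:model}, there are a subspace $\mathcal N\subset\R^{r+m}$ and a matrix $W$ with $W^T\tilde EW=I$, whose image is the $\tilde E$-orthogonal complement of $\mathcal N$, with the following property. If $\tilde x=Wx+\tilde n$ with $\tilde n\in\mathcal N$, then \eqref{eq:PODraw} and \eqref{eq:DEIMraw} are equivalent to $\dot{\tilde n}=0$ together with \eqref{eq:POD} and \eqref{eq:DEIM}, respectively, and Assumption~\ref{ass:nf} holds. The function $\mathcal S$ is the magnetic energy, and the evaluation of $\hat g$ requires only the entries $P^Tf_1$ of $f_1$.
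\end{theorem}

\begin{proof}
Let $\bm b_{\tilde x}=\nabla\times\bm A_{U\tilde x}$ and $\vartheta(s)=\int_0^s(\nu_C(\zeta)-m_C)\zeta\dd\zeta$. Define a symmetric matrix $\tilde K$ and a function $\tilde\Phi$ by
\[
\tilde x^T\tilde K\tilde x=m_C\|\bm b_{\tilde x}\|_{L^2(\varOmega_C)}^2+\nu_I\|\bm b_{\tilde x}\|_{L^2(\varOmega_I)}^2,\qquad
\tilde\Phi(\tilde x)=\int_{\varOmega_C}\vartheta(\|\bm b_{\tilde x}\|)\dd\xi .
\]
Then $\frac12\tilde x^T\tilde K\tilde x+\tilde\Phi(\tilde x)$ is the magnetic energy, and its gradient is $U^T\mathcal K(U\tilde x)U\tilde x$.

Put $\mathcal N=\ker\tilde K=\{\tilde x:\bm b_{\tilde x}=0\}$ and choose $W$ as in the statement. The maps $\nabla\tilde\Phi$ and $\tilde r$ are invariant under shifts by elements of $\mathcal N$, and their values are orthogonal to $\mathcal N$. For $\tilde r$, this follows from \eqref{eq:f1}, because $\im\Pi$ lies in the span of the values of $f_1$. The columns of $\tilde K$ and $\tilde B$ are orthogonal to $\mathcal N$ as well. Testing the state equations with $\mathcal N$ therefore gives $\dot{\tilde n}=0$. Multiplying them by $W^T$ gives the state equations in \eqref{eq:POD} and \eqref{eq:DEIM} with
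\[
K=W^T\tilde KW,\quad B=W^T\tilde B,\quad \Phi(x)=\tilde\Phi(Wx),\quad \hat g(x)=\nabla\Phi(x)+W^T\tilde r(Wx).
\]
The matrix $K$ is positive definite, and we may take $\lambda=\lambda_{\min}(K)$. With $\tilde x=Wx$, we have
\[
\hat g(x)=W^T(U^TK_lU-\tilde K)\tilde x-W^T\bigl(U_1^T\Pi f_1(U_1\tilde x_1),\,0\bigr),
\]
which involves only $P^Tf_1$.

By \eqref{eq:U}, the matrix $Z=[\,0,\ G^{-1}]^T$ satisfies $\tilde B^TZ=R^{-1}$ and $\tilde EZ=\tilde B$. For $v\perp\mathcal N$, the vector $\tilde E^{-1}v$ lies in $\im W$ and hence equals $WW^Tv$. It follows that
\[
B^TW^Tv=\tilde B^T\tilde E^{-1}v=Z^Tv\qquad\text{for all } v\perp\mathcal N .
\]
Applied to the columns of $\tilde B$, this yields $B^TB=R^{-1}$. The last $m$ entries of $\nabla\tilde\Phi$ and $\tilde r$ vanish, so it also yields $B^T\nabla\Phi\equiv0$ and $B^T\hat g\equiv0$. The output in \eqref{eq:PODraw} is then $R^{-1}u-B^T\dot x=B^TKx$, that is, $\tilde C\tilde x=Cx$.

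The functions $\vartheta'(s)$ and $(L_C-m_C)s-\vartheta'(s)$ are continuous, nondecreasing, and zero at $s=0$. Hence $\vartheta(\|b\|)$ and $\frac12(L_C-m_C)\|b\|^2-\vartheta(\|b\|)$ are convex $C^1$ functions of $b$ that attain their minimum $0$ at $b=0$. Choose $L>0$ such that $(L_C-m_C)\|\bm b_{Wx}\|^2_{L^2(\varOmega_C)}\le L\|x\|^2$ for all $x$. Then $\Phi$ and $\frac L2\|\cdot\|^2-\Phi$ are convex, so $\nabla\Phi$ has the Lipschitz constant $L$ by \cite[Thm.~2.1.5]{Nes04}. In the same way, $b\mapsto\nu_C(\|b\|)b$ is Lipschitz continuous, and so are $f_1$ and $\hat g$.
\end{proof}

From now on we use only Assumption~\ref{ass:nf}. In the original coordinates, state errors are measured in the $\tilde E$-norm and $\rho$ is the $\tilde E^{-1}$-norm of $\tilde r$. The numbers $\lambda$ and $L$ are obtained from eigenvalues of reduced matrices.

\begin{remark}\label{rem:bench}
Let \eqref{eq:POD} and \eqref{eq:DEIM} have the same initial value. Since $\nabla\Phi$ is monotone, $e=x_{\DEIM}-x_{\POD}$ satisfies $\frac12\ddt\|e\|^2\le-\lambda\|e\|^2+\rho(x_{\DEIM})\|e\|$. With
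\begin{equation}\label{eq:tau}
\tau(t)=\frac{1-e^{-\lambda t}}{\lambda},
\end{equation}
the Gronwall and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:bench}
\|e(t)\|\le\int_0^te^{-\lambda(t-s)}\rho(x_{\DEIM})\dd s
\le\Bigl(\tau(t)\int_0^te^{-\lambda(t-s)}\rho(x_{\DEIM})^2\dd s\Bigr)^{1/2}.
\end{equation}
If $\rho(x_{\DEIM})\le\Delta$, both bounds are at most $\theta(t):=\Delta\tau(t)$. This is the logarithmic Lipschitz constant argument of \cite{WSH14,KRS24}, and we use this $\theta$ when we compare with \cite{KRS24}. The constant printed in Theorems~13 and~15 of the arXiv version of \cite{KRS24} needs a correction. For constant $\nu$, the logarithmic Lipschitz constant of $\tilde x\mapsto-\tilde K\tilde x$ equals $-\lambda_{\min}(\tilde K)$, whereas Theorem~13 there bounds it by $-\lambda_{\max}(\tilde K)$.
\end{remark}

We will need two standard inequalities for convex functions \cite[Thms.~2.1.5 and~2.1.10]{Nes04}. For $c\ge0$, the function $Q+c\,\Phi$ is $\lambda$-strongly convex. Both this function and $\Phi$ attain their minimum $0$ at the origin. Therefore,
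\begin{equation}\label{eq:convex}
\|\nabla\Phi(x)\|^2\le2L\,\Phi(x),\qquad
\|Kx+c\nabla\Phi(x)\|^2\ge2\lambda\bigl(Q(x)+c\,\Phi(x)\bigr).
\end{equation}

\section{Enforcing passivity by dynamic saturation}\label{sec:enforce}

Along a solution $x$ of the POD model, $B^T\nabla\Phi=0$ and \eqref{eq:convex} imply
\[
\ddt\Phi=\tfrac12\bigl(\|Kx\|^2-\|\nabla\Phi\|^2\bigr)-\tfrac12\|Kx+\nabla\Phi\|^2
\le\tfrac12\bigl(\|Kx\|^2-\|\nabla\Phi\|^2\bigr)-\lambda Q-\lambda\Phi .
\]
So an upper estimate $w$ of $\Phi$ can be propagated in time from the norm of the nonlinearity, without evaluating $\Phi$. By \eqref{eq:convex}, the estimate in turn limits this norm. We impose such a limit on $\hat g$, which leads to the \emph{saturated model}
\begin{equation}\label{eq:SAT}
\begin{aligned}
\dot x&=-Kx-p(x,w)+Bu,&\qquad x(0)&=x_0,\\
\dot w&=q(x,w),& w(0)&=w_0,\\
y&=Cx
\end{aligned}
\end{equation}
on the state space $\R^n\times\R_{\ge0}$, where
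\begin{equation}\label{eq:pq}
\begin{aligned}
\beta(x,w)&=\bigl(\|Kx\|^2-\lambda Q(x)+4Lw\bigr)^{1/2},\\
p(x,w)&=\sat_{\beta(x,w)}\bigl(\hat g(x)\bigr),\\
q(x,w)&=\tfrac12\bigl(\|Kx\|^2-\|p(x,w)\|^2\bigr)-\tfrac\lambda4Q(x)-\lambda w .
\end{aligned}
\end{equation}
The right-hand side costs one evaluation of $\hat g$ and $O(n^2)$ further operations. It involves neither $\Phi$ nor $\rho$. From $\|Kx\|^2\ge2\lambda Q(x)$ and $\|p\|\le\beta$, we get
\begin{equation}\label{eq:lower}
\beta^2\ge\tfrac12\|Kx\|^2+4Lw,\qquad q\ge\tfrac\lambda4Q(x)-(\lambda+2L)w,
\end{equation}
and the second relation is an equality if $\|p\|=\beta$.

\subsection{Solvability and passivity}

\begin{theorem}\label{th:pass}
Let Assumption~\ref{ass:nf} hold. For all $x_0\in\R^n$, $w_0\ge0$ and $u\in L^2([0,T];\R^m)$, the saturated model \eqref{eq:SAT} has a unique solution on $[0,T]$. The function $V(x,w)=Q(x)+w$ satisfies
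\begin{equation}\label{eq:diss}
\ddt V\le u^Ty-\tfrac12y^TRy-\tfrac\lambda4V
\end{equation}
along this solution. In particular, \eqref{eq:SAT} is passive and io-passive, and
\begin{equation}\label{eq:ISS}
\tfrac\lambda2\|x(t)\|^2+w(t)\le e^{-\lambda t/4}V(x_0,w_0)+\tfrac12\int_0^te^{-\lambda(t-s)/4}u^TR^{-1}u\dd s .
\end{equation}
\end{theorem}

\begin{proof}
Extend the right-hand side continuously to $w<0$ by using $\max\{w,0\}$ in $\beta$. Carath\'eodory's theorem gives a local solution. The extended $q$ is positive for $w<0$, so $w$ stays nonnegative. The definition of $q$ gives the identity
\begin{equation}\label{eq:balance}
(Kx)^T(-Kx-p+Bu)+q=u^Ty-\tfrac12\|Kx+p\|^2-\tfrac\lambda4Q(x)-\lambda w,
\end{equation}
whose left-hand side is $\ddt V$. Since $p$ is a multiple of $\hat g(x)$, we have $B^T(Kx+p)=y$. Since $BRB^T$ is an orthogonal projector, it follows that $\|Kx+p\|^2\ge y^TRy$. This proves \eqref{eq:diss}. Together with $u^Ty-\frac12y^TRy\le\frac12u^TR^{-1}u$, we obtain \eqref{eq:ISS}, and hence the solution extends to $[0,T]$.

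Uniqueness needs an argument, because $\beta$ is not Lipschitz continuous at the origin. Let $(x_1,w_1)$ and $(x_2,w_2)$ be solutions with the same data, and put
\[
\omega_i=\sqrt{w_i},\qquad \zeta=\|x_1-x_2\|+|\omega_1-\omega_2| .
\]
Below, $\kappa$ denotes constants that may depend on $T$ and on the two solutions, but not on $t$. By \eqref{eq:lower}, $\ddt\bigl(e^{(\lambda+2L)t}w_i\bigr)\ge\frac\lambda4Q(x_i)\ge0$, and therefore
\begin{equation}\label{eq:memory}
\int_0^t\bigl(\|x_i\|^2+\omega_i^2\bigr)\dd s\le\kappa\,\omega_i(t)^2 .
\end{equation}
The function $(x,\omega)\mapsto\beta(x,\omega^2)$ is a norm. Hence $\|p_i\|\le\kappa(\|x_i\|+\omega_i)$ and $\|p_1-p_2\|\le\kappa\zeta$, where $p_i=p(x_i,w_i)$. As $q$ is a quadratic form in $(x,p,\omega)$, this implies
\[
|\dot w_1-\dot w_2|\le\kappa\bigl(\|x_1\|+\|x_2\|+\omega_1+\omega_2\bigr)\zeta .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:memory},
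\[
|\omega_1(t)^2-\omega_2(t)^2|\le\kappa\bigl(\omega_1(t)+\omega_2(t)\bigr)\|\zeta\|_{L^2(0,t)},
\]
so $|\omega_1(t)-\omega_2(t)|\le\kappa\|\zeta\|_{L^2(0,t)}$. The first equation in \eqref{eq:SAT} gives the same bound for $\|x_1(t)-x_2(t)\|$. Thus $\zeta(t)^2\le\kappa\int_0^t\zeta^2\dd s$, and Gronwall's inequality yields $\zeta=0$.
\end{proof}

\subsection{Error estimates}

The saturation may be active at a time when $\hat g$ is exact, so $\|p-\nabla\Phi\|$ is not bounded by the current residual. We compare $p$ with a multiple of $\nabla\Phi$ instead.

\begin{lemma}\label{lem:sat}
Let $g,v\in\R^n$, $\beta\ge0$ and $p=\sat_\beta(v)$. Then there is $c\in[0,1]$ such that
\[
\|p-cg\|\le c\|v-g\|,\qquad\text{and}\qquad \|p\|=\beta\le c\|g\|\quad\text{if } c<1 .
\]
\end{lemma}

\begin{proof}
If $\|v\|\le\beta$, then $p=v$. If $\|g\|\le\beta$, then $g=\sat_\beta(g)$. In both cases $c=1$ works. Otherwise, let $c=\beta/\min\{\|g\|,\|v\|\}<1$, so that $\|p\|=\beta\le c\|g\|$. If $\|v\|\le\|g\|$, then $p=cv$, and the first claim holds with equality. If $\|v\|>\|g\|$, then $p=\sat_\beta(cv)$ and $cg=\sat_\beta(cg)$, and it holds because $\sat_\beta$ is nonexpansive.
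\end{proof}

The next lemma concerns the \emph{deficit} $d=\Phi(x)-w$. Its first inequality says that the deficit is driven by the square of the residual, whether or not the saturation is active. The second says that the saturation can do harm only in proportion to the deficit.

\begin{lemma}\label{lem:key}
Let Assumption~\ref{ass:nf} hold, let $(x,w)\in\R^n\times\R_{\ge0}$, and let $p$, $q$, $\rho$ and $d$ be evaluated at this point. Then
\begin{equation}\label{eq:key1}
-\nabla\Phi(x)^T(Kx+p)-q\le-\lambda d+\tfrac12\rho^2 .
\end{equation}
Moreover, for all $\bar x\in\R^n$ and $s>0$,
\begin{equation}\label{eq:key2}
-2\bigl(p-\nabla\Phi(\bar x)\bigr)^T(x-\bar x)\le s\rho^2+\max\bigl\{\|x-\bar x\|^2/s,\ 2d\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Write $k=Kx$ and $g=\nabla\Phi(x)$, and take $c$ from Lemma~\ref{lem:sat} with $v=\hat g(x)$. Expanding the squares and using \eqref{eq:convex}, we find
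\begin{equation}\label{eq:squares}
\begin{aligned}
-c\,g^T(k+p)&=\tfrac12\|p-cg\|^2-\tfrac12\|k+cg\|^2+\tfrac12\bigl(\|k\|^2-\|p\|^2\bigr)\\
&\le\tfrac12c^2\rho^2-c\lambda\Phi(x)+D,
\end{aligned}
\end{equation}
where
\[
D=\tfrac12\bigl(\|k\|^2-\|p\|^2\bigr)-\lambda Q(x)\le q+\lambda w .
\]
For $c=1$, this gives \eqref{eq:key1}. For $0<c<1$, we have $\|p\|=\beta$ and hence $D=-\frac\lambda2Q(x)-2Lw\le0$. Thus $D/c\le D\le q+\lambda w$, and \eqref{eq:key1} follows on dividing \eqref{eq:squares} by $c$. For $c=0$, we have $\beta=0$. Then $x=0$ and $w=0$ by \eqref{eq:lower}, and \eqref{eq:key1} is trivial.

Now put $e=x-\bar x$ and $\bar g=\nabla\Phi(\bar x)$. Convexity gives $(g-\bar g)^Te\ge0$ and $\bar g^Te\le\Phi(x)-\Phi(\bar x)\le\Phi(x)$. Hence
\[
-(p-\bar g)^Te=-(p-cg)^Te-c\,(g-\bar g)^Te+(1-c)\,\bar g^Te\le c\rho\|e\|+(1-c)\Phi(x).
\]
If $c<1$, then $4Lw\le\beta^2\le c^2\|g\|^2\le2Lc^2\Phi(x)$ by \eqref{eq:lower} and \eqref{eq:convex}. Consequently,
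\[
(1+c)\,d\ge(1+c)\bigl(1-\tfrac12c^2\bigr)\Phi(x)\ge\Phi(x).
\]
So $(1-c)\Phi(x)\le(1-c^2)d$, which is also true for $c=1$. With $2c\rho\|e\|\le s\rho^2+c^2\|e\|^2/s$, we arrive at
\[
-2(p-\bar g)^Te\le s\rho^2+c^2\|e\|^2/s+(1-c^2)\,2d,
\]
and \eqref{eq:key2} follows.
\end{proof}

We can now prove the main estimate. It requires $w_0\ge\Phi(x_0)$. The choice $w_0=\frac L2\|x_0\|^2$ always satisfies this, and it gives $w_0=0$ for a system at rest.

\begin{theorem}\label{th:error}
Let Assumption~\ref{ass:nf} hold and let $w_0\ge\Phi(x_0)$. Let $(x,w)$ solve \eqref{eq:SAT}, and let $x_{\POD}$ solve \eqref{eq:POD} with the same input and $x_{\POD}(0)=x_0$. Put $e=x-x_{\POD}$ and
\[
H(t)=\int_0^te^{-\lambda(t-s)}\rho(x(s))^2\dd s .
\]
Then, with $\tau$ from \eqref{eq:tau}, we have for all $t\in[0,T]$
\begin{equation}\label{eq:main}
\|e(t)\|^2\le\tau(t)H(t),\qquad \mathcal S(x(t))\le V(x(t),w(t))+\tfrac12H(t).
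\end{equation}
Furthermore, for $2\le\alpha\le\infty$ and with norms taken over $[0,T]$,
\begin{equation}\label{eq:Lp}
\|e\|_{L^\alpha}\le\lambda^{-1}\|\rho(x)\|_{L^\alpha},\qquad
\|K^{1/2}e\|_{L^2}\le\lambda^{-1/2}\|\rho(x)\|_{L^2}.
\end{equation}
\end{theorem}

\begin{proof}
Let $d(t)=\Phi(x(t))-w(t)$. Since $B^T\nabla\Phi=0$, the left-hand side of \eqref{eq:key1} equals $\dot d$. From $d(0)\le0$ and $\dot H=-\lambda H+\rho^2$, we conclude that $2d\le H$. This is the second inequality in \eqref{eq:main}.

The error satisfies $\dot e=-Ke-(p-\nabla\Phi(x_{\POD}))$. By \eqref{eq:key2}, for almost every $t$ and all $s>0$,
\begin{equation}\label{eq:edot}
\ddt\|e\|^2+2e^TKe\le s\rho^2+\max\bigl\{\|e\|^2/s,\ H\bigr\}.
\end{equation}
Fix $\delta>0$ and choose $s(t)=\tau(t)+\delta e^{-\lambda t}$. Then $\dot s=1-\lambda s$, so that
\[
\ddt(sH)=H+s\rho^2-2\lambda sH .
\]
Subtracting this from \eqref{eq:edot} and using $K\ge\lambda I$, we see that $\zeta=\|e\|^2-sH$ satisfies
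\[
\dot\zeta\le-2\lambda\zeta+\max\{\zeta,0\}/s,\qquad \zeta(0)=0 .
\]
The function $1/s$ is bounded on $[0,T]$, so Gronwall's inequality applied to $\max\{\zeta,0\}$ gives $\zeta\le0$. Letting $\delta\to0$ completes the proof of \eqref{eq:main}.

In particular, $\|e\|^2\le H/\lambda$. Young's convolution inequality gives $\|H\|_{L^{\alpha/2}}\le\lambda^{-1}\|\rho(x)\|_{L^\alpha}^2$, which proves the first estimate in \eqref{eq:Lp}. For $s=1/\lambda$, the right-hand side of \eqref{eq:edot} equals $\rho^2/\lambda+H$. Its integral over $[0,T]$ is at most $2\lambda^{-1}\|\rho(x)\|^2_{L^2}$, which proves the second.
\end{proof}

The first bound in \eqref{eq:main} is the right-hand side of \eqref{eq:bench}, with the residual taken along the trajectory of the saturated model. We do not claim the finer middle expression in \eqref{eq:bench}. For a uniformly bounded residual, both lead to the same bound $\theta$.

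\begin{corollary}\label{cor:theta}
In the situation of Theorem~\ref{th:error}, let $\Delta>0$ and $\theta(t)=\Delta\tau(t)$. Suppose that $\rho(x(t))\le\Delta$ on $[0,T]$, or that $\rho\le\Delta$ at all points within distance $\Delta/\lambda$ of the orbit $x_{\POD}([0,T])$. Then
\[
\|x(t)-x_{\POD}(t)\|\le\theta(t),\qquad \|y(t)-y_{\POD}(t)\|\le\|C\|\,\theta(t)\qquad\text{for all } t\in[0,T].
\]
\end{corollary}

\begin{proof}
Under the first hypothesis, $H\le\Delta^2\tau$, and \eqref{eq:main} applies. Under the second, suppose that $\|e\|$ reaches $\Delta/\lambda$ for the first time at $t_1$. Then $\rho(x)\le\Delta$ on $[0,t_1]$, and hence $\|e(t_1)\|\le\theta(t_1)<\Delta/\lambda$, a contradiction. So the second hypothesis implies the first.
\end{proof}

\begin{remark}
The constant $L$ does not appear in \eqref{eq:diss}, \eqref{eq:main} or \eqref{eq:Lp}. In the 2D case, $\lambda$ can be chosen independently of the mesh and of the POD basis. Indeed, if $c_F$ is the Friedrichs constant of $\varOmega$, then
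\[
\tilde x^T\tilde E\tilde x\le c_F^2\bigl(\sigma_C+\|R^{-1}\|\,\|\chi\|_{L^2}^2\bigr)\|\bm b_{\tilde x}\|^2_{L^2(\varOmega)},\qquad
\tilde x^T\tilde K\tilde x\ge\min\{m_C,\nu_I\}\,\|\bm b_{\tilde x}\|^2_{L^2(\varOmega)},
\]
and we may take for $\lambda$ the second constant divided by the first.
\end{remark}

The next theorem shows that a moderately accurate POD-DEIM model is left unchanged.

\begin{theorem}\label{th:inactive}
Let Assumption~\ref{ass:nf} hold and let $w_0\ge\Phi(x_0)$. Suppose that $x_{\DEIM}$ solves \eqref{eq:DEIM} on $[0,T]$ with $x_{\DEIM}(0)=x_0$ and
\[
\rho(x_{\DEIM}(t))\le\tfrac14\|\nabla\mathcal S(x_{\DEIM}(t))\|\qquad\text{for all } t\in[0,T].
\]
Then the solution of \eqref{eq:SAT} with the same input satisfies $x=x_{\DEIM}$ and $y=y_{\DEIM}$ on $[0,T]$.
\end{theorem}

\begin{proof}
All functions are evaluated along $x_{\DEIM}$, and we write $k=Kx_{\DEIM}$ and $g=\nabla\Phi$, so that $\nabla\mathcal S=k+g$. Let $\hat w$ solve the linear equation
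\[
\dot{\hat w}=\tfrac12\bigl(\|k\|^2-\|\hat g\|^2\bigr)-\tfrac\lambda4Q-\lambda\hat w,\qquad \hat w(0)=w_0,
\]
and put $\hat d=\Phi-\hat w$. The identity in \eqref{eq:squares}, with $c=1$ and $\hat g$ in place of $p$, gives
\[
\ddt\hat d+\lambda\hat d=\tfrac12\rho^2-\tfrac12\|\nabla\mathcal S\|^2+\tfrac\lambda4Q+\lambda\Phi .
\]
By convexity, $\nabla\mathcal S^Tx_{\DEIM}\ge2Q+\Phi$. Together with $\lambda\|x_{\DEIM}\|^2\le2Q$, this yields $2Q\|\nabla\mathcal S\|^2\ge\lambda(2Q+\Phi)^2\ge8\lambda Q\Phi$. Hence $\lambda\Phi\le\frac14\|\nabla\mathcal S\|^2$, and $\lambda Q\le\frac12\|\nabla\mathcal S\|^2$ by \eqref{eq:convex}. It follows that
\[
\ddt\hat d+\lambda\hat d\le\bigl(\tfrac1{32}-\tfrac12+\tfrac18+\tfrac14\bigr)\|\nabla\mathcal S\|^2\le0,
\]
so $\hat w\ge\Phi\ge0$. By \eqref{eq:lower} and \eqref{eq:convex}, $\beta(x_{\DEIM},\hat w)^2\ge\frac12\|k\|^2+2\|g\|^2$. The Cauchy--Schwarz inequality now gives
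\[
\|\hat g\|\le\tfrac14\|k\|+\tfrac54\|g\|\le\bigl(\tfrac18+\tfrac{25}{32}\bigr)^{1/2}\beta\le\beta .
\]
Thus $p(x_{\DEIM},\hat w)=\hat g$, and $(x_{\DEIM},\hat w)$ solves \eqref{eq:SAT}. The claim follows from uniqueness.
\end{proof}

\subsection{Time discretization}

With arbitrary step sizes $h_j>0$ and input values $u_j$, the implicit Euler method for \eqref{eq:SAT} reads
\begin{equation}\label{eq:Euler}
x_j=x_{j-1}+h_j\bigl(-Kx_j-p(x_j,w_j)+Bu_j\bigr),\qquad w_j=w_{j-1}+h_j\,q(x_j,w_j),
\end{equation}
and $y_j=Cx_j$. Let $\bar x_j$ be the implicit Euler iterates for \eqref{eq:POD} with the same steps and inputs and with $\bar x_0=x_0$. Put $\tau_0=H_0=0$ and
\[
\tau_j=\frac{\tau_{j-1}+h_j}{1+\lambda h_j},\qquad H_j=\frac{H_{j-1}+h_j\,\rho(x_j)^2}{1+\lambda h_j}.
\]

\begin{theorem}\label{th:Euler}
Let Assumption~\ref{ass:nf} hold and let $w_0\ge0$. Then every step of \eqref{eq:Euler} has a solution with $w_j\ge0$. For every such sequence of solutions, $V_j=V(x_j,w_j)$ satisfies
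\[
V_j-V_{j-1}\le h_j\bigl(u_j^Ty_j-\tfrac12y_j^TRy_j-\tfrac\lambda4V_j\bigr).
\]
If $w_0\ge\Phi(x_0)$, then also $\|x_j-\bar x_j\|^2\le\tau_jH_j$ for all $j$.
\end{theorem}

\begin{proof}
Write $h=h_j$. For fixed $x$, the continuous function $w\mapsto w-hq(x,w)$ on $\R_{\ge0}$ increases with slope at least one, and it is nonpositive at $w=0$ by \eqref{eq:lower}. Hence it takes the value $w_{j-1}$ at a unique point $w(x)\ge0$, which depends continuously on $x$. Let
\[
F(x)=x-x_{j-1}+h\bigl(Kx+p(x,w(x))-Bu_j\bigr).
\]
By \eqref{eq:balance}, we have $h(Kx)^T(Kx+p)\ge hq\ge-w_{j-1}$ at $(x,w(x))$. Therefore $x^TKF(x)>0$ for all large $\|x\|$. Brouwer's theorem yields a zero of $KF$, and hence a solution of \eqref{eq:Euler}.

Convexity of $Q$ gives $V_j-V_{j-1}\le(Kx_j)^T(x_j-x_{j-1})+w_j-w_{j-1}$, and the dissipation inequality follows from \eqref{eq:balance} as before. Likewise, convexity of $\Phi$ and \eqref{eq:key1} show that $d_j=\Phi(x_j)-w_j$ satisfies $(1+\lambda h)d_j\le d_{j-1}+\frac h2\rho(x_j)^2$. If $d_0\le0$, then $2d_j\le H_j$ for all $j$.

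Let $e_j=x_j-\bar x_j$, and suppose that $j\ge1$ is the first index with $\|e_j\|^2>\tau_jH_j$. We multiply the equation for $e_j$ by $2e_j^T$ and apply \eqref{eq:key2} with $s=\tau_j$. This gives
\begin{align*}
2(1+\lambda h)\|e_j\|^2&\le2\|e_j\|\sqrt{\tau_{j-1}H_{j-1}}+h\tau_j\rho(x_j)^2+h\|e_j\|^2/\tau_j\\
&\le\frac{\tau_{j-1}+h}{\tau_j}\|e_j\|^2+\tau_j\bigl(H_{j-1}+h\rho(x_j)^2\bigr)
=(1+\lambda h)\bigl(\|e_j\|^2+\tau_jH_j\bigr),
\end{align*}
which contradicts the choice of $j$.
\end{proof}

\section{Optimality}\label{sec:opt}

The saturated model is built from the data $\mathcal D=(K,B,\lambda,L,\hat g)$. We now compare it with all methods that use only these data, at any computational cost. The results of this section concern the class described by Assumption~\ref{ass:nf}. They do not apply to methods with further access to $\Phi$, and we do not claim that the examples arise from a particular mesh.

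First, the state bound in Corollary~\ref{cor:theta} cannot be improved, even if passivity is not required.

\begin{theorem}\label{th:sharp}
Let $\lambda,\Delta,T>0$. There are data $\mathcal D$, an initial value $x_0$ and two admissible functions $\Phi_0,\Phi_1$ such that Assumption~\ref{ass:nf} holds, $\|\hat g-\nabla\Phi_i\|\le\Delta$ everywhere, and the solutions $x^{(i)}$ of \eqref{eq:POD} with $\Phi=\Phi_i$ and $u=0$ satisfy
\[
\|x^{(0)}(t)-x^{(1)}(t)\|=2\Delta\tau(t)\qquad\text{for all } t\in[0,T].
\]
Hence, at each time $t$, any approximation computed from $\mathcal D$, $\Delta$, $x_0$ and $u$ has an error of at least $\theta(t)=\Delta\tau(t)$ for one of the two functions.
\end{theorem}

\begin{proof}
Let $n=2$, $m=1$, $K=\lambda I$, $B=(0,1)^T$, $R=1$ and $L=2\Delta$. For $x=(z,\psi)$, put
\[
\hat g(x)=\bigl(\Delta\sat_1(z),\,0\bigr),\qquad \Phi_0=0,\qquad \Phi_1(x)=2\Delta\int_0^{z}\sat_1(s)\dd s .
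\]
Take $x_0=(z_0,0)$ with $z_0=e^{\lambda T}(1+2\Delta/\lambda)$. The second components of both solutions vanish. The first components are $z_0e^{-\lambda t}$ and $z_0e^{-\lambda t}-2\Delta\tau(t)$, because the latter stays above $1$ on $[0,T]$.
\end{proof}

Letting $T\to\infty$ in this example shows that the constants in \eqref{eq:Lp} are optimal too.

Second, the additional state is needed. Call a model \emph{consistent} with $\mathcal D$ if, for every admissible $\Phi$, it reproduces each solution $(u,x_{\POD},y_{\POD})$ of \eqref{eq:POD} on a compact interval for which $\hat g=\nabla\Phi$ in a neighborhood of the orbit. By Theorem~\ref{th:inactive}, the saturated model with $w_0=\frac L2\|x_0\|^2$ is consistent.

\begin{theorem}\label{th:static}
There are data $\mathcal D$ as in Assumption~\ref{ass:nf}, with $n=4$ and $m=2$, such that no model
\[
\dot x=F_1(x,u),\qquad y=F_2(x,u)
\]
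with state $x\in\R^4$ that is consistent with $\mathcal D$ is passive or io-passive.
\end{theorem}

\begin{proof}
For $0<\varepsilon\le1$, write $x=(\varepsilon^{1/2}z,\varepsilon^{-1/2}\psi)$ with $z,\psi\in\R^2$. Let $\varphi(s)=\max\{0,1-|s-2|\}$ and $\eta(s)=\min\{1,\max\{0,s-1\}\}$, and put
\[
\gamma(z)=\bigl(z_1-\eta(z_2)\varphi(z_1),\ z_2\bigr).
\]
We define the data by
\[
Q(x)=\tfrac12\|z\|^2+\tfrac12\|\psi-z\|^2,\qquad
B=\varepsilon^{-1/2}\begin{bmatrix}0\\ I\end{bmatrix},\qquad
\hat g(x)=\varepsilon^{-1/2}\begin{bmatrix}\gamma(z)\\0\end{bmatrix},
\]
with $R=\varepsilon I$, $\lambda=\lambda_{\min}(K)$ and $L=2/\varepsilon$. Then \eqref{eq:DEIM} reads
\begin{equation}\label{eq:example}
\varepsilon\dot z=y-z-\gamma(z),\qquad \dot\psi=u-\varepsilon y,\qquad y=\psi-z .
\end{equation}
Since $\varphi$ has the Lipschitz constant one and vanishes near zero, the two functions
\[
\Phi_i(x)=\tfrac12\|z\|^2-i\int_0^{z_1}\varphi(s)\dd s,\qquad i=0,1,
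\]
are admissible. We have $\hat g=\nabla\Phi_1$ if $z$ is near the upper side of the square $[0,4]^2$, and $\hat g=\nabla\Phi_0$ if $z$ is near any of the other three sides.

Fix a smooth path $z:[0,4]\to\R^2$, independent of $\varepsilon$, that runs along the sides of this square from $(0,0)$ through $(0,4)$, $(4,4)$ and $(4,0)$ back to $(0,0)$. Let it spend unit time on each side and be constant near the integer times. Define
\[
y=\varepsilon\dot z+z+\gamma(z),\qquad \psi=y+z,\qquad u=\dot\psi+\varepsilon y .
\]
Then $x$ is Lipschitz continuous, $u$ is bounded, \eqref{eq:example} holds, and $x(0)=x(4)=0$. On each of the four unit intervals, $(u,x,y)$ solves \eqref{eq:POD} with $\Phi_0$ or $\Phi_1$, whose gradient equals $\hat g$ near that part of the orbit. A consistent model with state $x$ has these four pieces as solutions, and hence also their concatenation. Since $y(0)=y(4)=0$ and $\int_0^4\varphi(s)\dd s=1$, the supplied energy is
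\[
\int_0^4u^Ty\dd t=\varepsilon\int_0^4\bigl(\|\dot z\|^2+\|y\|^2\bigr)\dd t+\int_0^4\bigl(z+\gamma(z)\bigr)^T\dot z\dd t
=\varepsilon\int_0^4\bigl(\|\dot z\|^2+\|y\|^2\bigr)\dd t-1 .
\]
The last integral is bounded uniformly in $\varepsilon$, so the supplied energy is negative for small $\varepsilon$. As the trajectory starts and ends at the origin, this excludes both passivity and io-passivity.
\end{proof}

\section{Conclusion}\label{sec:concl}

For MQS systems with a strongly monotone, Lipschitz continuous material law that is nonlinear only in the conductor, one additional scalar state makes any POD-DEIM model passive and exponentially input-to-state stable. The construction needs no bound on the DEIM error and leaves the worst-case error bound unchanged. It applies to every approximation $\hat g$ that satisfies Assumption~\ref{ass:nf}. Among methods that know the nonlinearity only through such a $\hat g$, it is optimal in the worst-case error and, under consistency, in the number of additional states. Our estimates concern the distance to the POD model, so the POD projection error has to be added to them. We have not carried out numerical experiments, and it remains to be seen how often the saturation becomes active in practical devices.

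\end{document}
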